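# Limits of Degeneracy and of Weight Enumerators in the Low-Noise Analysis of Stabilizer Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forlivesi, Valentini and Chiani bound the low-noise logical error rate of a stabilizer code by counting its lightest logical operators. They trace the slack in their bound to error patterns shared by several of these operators. We determine how much sharing is possible at minimum weight. If a code has odd distance $d=2t+1\ge3$ and $L_d$ logical operators of weight $d$, these operators contain at least $\binom{d}{t+1}L_d^{(t+1)/d}$ distinct errors of weight $t+1$. Equality holds exactly when they are arranged as in a Shor code with equal blocks. Sharing therefore gains at most a factor $L_d^{t/d}$.

We then show that weight enumerators cannot detect this gain. For every $d\ge3$ and arbitrarily large $L_d$, we construct two stabilizer codes with identical complete weight enumerators. As the depolarizing rate tends to zero, the ratio of their optimal logical error rates tends to $L_d^{t/d}$ for odd $d$ and to $L_d$ for even $d$. The even ratio is the largest possible. The odd ratio is largest up to a factor $t+2$ among codes with $L_{d+1}=0$. These pairs are long and encode many qubits. All error rates are leading-order terms for a fixed code.

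## 1 Introduction

Useful quantum codes operate at logical error rates too small to simulate directly, so one would like to predict these rates from algebraic data. The weight enumerators of Shor and Laflamme [2] are a natural choice. Through the MacWilliams identities, they give the number $L_w$ of logical operators of each weight $w$.

Forlivesi, Valentini and Chiani [1] turned $L_d$ and $L_{d+1}$ into upper bounds on the leading term of the logical error rate. Their bounds are informative for surface codes but trivial for the nine-qubit Shor code. They explain the difference by a degeneracy factor $\gamma$, which discounts error patterns shared by several logical operators, and they propose sharing as a criterion for code design. This raises two questions. How small can $\gamma$ be? And can a better use of the enumerators recover it?

Existing exact methods use more than the enumerators. They rely on coset enumerators [3] or on explicit lists of light logical operators [4, 5]. For classical codes, uncorrectable errors of weight half the distance are studied in [6, 7]. There, two codewords of odd minimum weight $2t+1$ never share $t+1$ positions, so the first question does not arise. Inequivalent stabilizer codes with equal enumerators are known [8], but we know of no earlier examples with an unbounded ratio of leading error terms.

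Our contributions are the following, for $d\ge3$:

- for odd $d=2t+1$, we prove $\gamma\ge L_d^{-t/d}$ and characterize equality;
- we give lower and upper bounds on the leading error term, replacing the factor $3^{t+1}$ in the general upper bound of [1] by the optimal factor $t+2$;
- we give planar codes with generators of weight at most six on which the CSS bound of [1] is loose by $2^t$;
- we construct pairs of codes with identical complete enumerators which attain both extremes of $\gamma$ when $d$ is odd, and both extremes of the leading error term when $d$ is even.

The first result builds on extremal set theory. The Kruskal–Katona theorem already gives the exponent $(t+1)/d$, but for large $L_d$ its constant is $2^{d/2+o(d)}$ instead of $\binom d{t+1}$. We obtain the sharp constant by showing that minimum-weight logical operators avoid the configurations that Chao and Yu [9] call tents. The entropy argument that exploits this is theirs, and we reproduce it in the form needed here. For subsets of size $d-1$, the resulting inequality is that of Liu and Mubayi [10] for cancellative hypergraphs.

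Section 2 fixes notation. Section 3 proves the bounds and examines their tightness, and Section 4 constructs the pairs of codes. Section 5 gives numerical values.

## 2 Preliminaries and Background

### 2.1 Codes and Decoders

Pauli operators are taken modulo phases. A code has stabilizer $\mathcal S$ and normalizer $\mathcal N$, and its logical operators are the elements of $\mathcal N\setminus\mathcal S$. Throughout, the distance is $d\ge3$, and

$$t=\lfloor (d-1)/2\rfloor,\qquad \kappa=\binom{2t+1}{t+1}=\frac12\binom{2t+2}{t+1}.$$

Syndromes are measured ideally, and a decoder assigns one correction to each syndrome. It is *$t$-correcting* if it corrects every error of weight at most $t$. Let $U$ be the number of errors of weight $t+1$ on which such a decoder fails. On the depolarizing channel of rate $\rho$, the logical error rate is

$$\rho_L=U\,(\rho/3)^{t+1}+O(\rho^{t+2}). \tag{1}$$

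In the notation of [1], $U=3^{t+1}\binom n{t+1}(1-\beta_{t+1})$.

A minimum weight (MW) decoder returns a lightest Pauli error with the given syndrome. For a fixed code and small $\rho$, the maximum likelihood (ML) decoder is an MW decoder: it selects an equivalence class containing the most lightest errors. For a CSS code, *separate decoding* applies MW decoding to the $X$ part and the $Z$ part independently.

For odd $d$, the bounds of [1] for general codes and for separately decoded CSS codes read, respectively,

$$U\le3^{t+1}\kappa\,(L_d+2L_{d+1}),\qquad U\le 2^{t+1}\kappa\,(L_d+L_{d+1}). \tag{2}$$

The *complete enumerator* of a set $\mathcal T$ of Pauli operators is the polynomial

$$W(\mathcal T)=\sum_{P\in\mathcal T}\prod_{i=1}^n z_{P_i}$$

in $z_I,z_X,z_Y,z_Z$. For a code $Q$ we write $W(Q)=W(\mathcal S)$. It determines $n$, $k$ and, by the MacWilliams identities, every $L_w$.

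### 2.2 Shared Error Patterns

**Definition 1 (Fault model).** A fault model is a finite set $V$ with subspaces $\mathcal S\subsetneq\mathcal N\subseteq\mathbb F_2^V$. Vectors are identified with subsets of $V$. The distance $d$ is the least size of a set in $\mathcal N\setminus\mathcal S$, and $\mathcal L$ is the family of such sets of size $d$. We write $\partial_j\mathcal L$ for the family of $j$-sets contained in a member of $\mathcal L$.

For a stabilizer code, let $V$ consist of the $3n$ single-qubit Pauli errors, and classify subsets by their product. Then $\mathcal L$ corresponds to the $L_d$ logical operators of weight $d$. For the phase flip channel, we keep only the $n$ errors $Z_i$.

**Definition 2 (Degeneracy factor).** For odd $d$, let

$$\gamma=\frac{|\partial_{t+1}\mathcal L|}{\kappa\,|\mathcal L|}\le 1.$$

This is the number of distinct patterns divided by their number with multiplicity. It formalizes the factor $\gamma_d$ of [1], and gives the value $1/3$ used there for the $Z$-type operators of the Shor code.

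**Definition 3 (Shor family).** Given $d$ disjoint nonempty blocks of faults, their Shor family consists of all sets containing one fault from each block.

The lightest $Z$-type logical operators of a Shor code [11] with $d$ blocks form such a family.

## 3 The Largest Gain from Degeneracy

### 3.1 A Sharp Bound on Sharing

**Theorem 1.** *In a fault model of odd distance $d=2t+1$, for $1\le j<d$,*

$$|\partial_j\mathcal L|\ \ge\ \binom dj\,|\mathcal L|^{j/d}. \tag{3}$$

*Equality holds if and only if $\mathcal L$ is a Shor family with equal blocks. In particular,*

$$\gamma\ge|\mathcal L|^{-t/d},\qquad |\mathcal L|\le(|V|/d)^d.$$

For $E\subseteq V$, let $N(E)$ be the set of $v\notin E$ such that $E\cup\{v\}$ lies in a member of $\mathcal L$. The code structure enters only through the following lemma.

**Lemma 1.** *Let $d$ be odd. If $\ell\in\mathcal L$ is partitioned into nonempty sets $E$ and $F$, then $N(E)\cap N(F)=\emptyset$.*

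*Proof.* We may assume $|E|\ge t+1$. Suppose that $v$ lies in both sets, and choose $\ell_1\supseteq E\cup\{v\}$ and $\ell_2\supseteq F\cup\{v\}$ in $\mathcal L$. Then $|\ell+\ell_1|\le2t<d$, so $\ell+\ell_1\in\mathcal S$. In $\ell+\ell_1+\ell_2$, the sets $E$, $F$ and $\{v\}$ each occur twice, so

$$|\ell+\ell_1+\ell_2|\le(d-|E|-1)+(d-|F|-1)=d-2.$$

This sum is therefore also in $\mathcal S$. Hence $\ell_2\in\mathcal S$, a contradiction. ∎

*Proof of Theorem 1.* Let $(v_1,\dots,v_d)$ be a uniformly random ordering of a uniformly random member of $\mathcal L$. This sequence is exchangeable. With $H$ denoting Shannon entropy, put

$$h_i=H(v_{d-i+1}\mid v_1,\dots,v_{d-i}),\qquad y_i=h_i-\log i,\qquad m_r=\frac1r\sum_{i\le r}y_i .$$

The chain rule gives $d\,m_d=\log|\mathcal L|$. Steps 1 and 2 follow [9].

*Step 1.* We show that, for $i,i'\ge1$ with $i+i'\le d$,

$$(i+i')\,y_{i+i'}\ge i\,y_i+i'\,y_{i'}. \tag{4}$$

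Cut the sequence into consecutive parts $T,E,F$ of lengths $d-i-i'$, $i'$ and $i$. For a tuple $R$, let $\mu_R$ be the law of the next entry given that the sequence begins with $R$. Its support is $N(R)$. Put $\lambda=i/(i+i')$ and, given $T,E,F$, draw $w$ from

$$\lambda\,\mu_{TE}+(1-\lambda)\,\mu_{TF}.$$

Since $N(T\cup F)\subseteq N(F)$, Lemma 1 shows that the two components have disjoint supports. Therefore

$$H(w\mid T,E,F)=\lambda(h_i-\log\lambda)+(1-\lambda)\big(h_{i'}-\log(1-\lambda)\big).$$

By exchangeability, both components average to $\mu_T$ given $T$, so $H(w\mid T)=h_{i+i'}$. The inequality $H(w\mid T)\ge H(w\mid T,E,F)$ is then (4).

*Step 2.* We show by induction that $y_r\ge m_r\ge m_{r-1}$ for $2\le r\le d$. We have $y_1=m_1$. If $y_i\ge m_i$ for all $i<r$, then

$$r(r-1)\,m_{r-1}=\sum_{i<r}i\,(y_i+m_i)\le\sum_{i<r}\big(i\,y_i+(r-i)\,y_{r-i}\big)\le r(r-1)\,y_r. \tag{5}$$

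Thus $y_r\ge m_{r-1}$, and $m_r$ lies between these two numbers.

*Step 3.* The tuple $(v_1,\dots,v_j)$ takes $j!\,|\partial_j\mathcal L|$ values and has entropy $\sum_{i>d-j}h_i$. Hence

$$\log|\partial_j\mathcal L|\ge\log\binom dj+d\,m_d-(d-j)\,m_{d-j}\ge\log\binom dj+j\,m_d,$$

which is (3).

*Step 4.* Suppose that equality holds. Then $m_{d-j}=m_d$, so $m_{d-1}=m_d=y_d$. Thus (5) is tight for $r=d$, and (4) is tight for $(i,i')=(1,d-1)$. In this case $T$ is empty, so $w$ is independent of $(E,F)$.

Let $V_0=\bigcup\mathcal L$, the support of $w$. For every $v\in\ell\in\mathcal L$, independence shows that $N(\ell\setminus\{v\})$ and $N(\{v\})$ partition $V_0$, and that the first set has probability $1/d$. Consequently

$$[v]:=N(\ell\setminus\{v\})=V_0\setminus N(\{v\})$$

depends only on $v$, and it contains $v$.

If $u\in[v]$, replacing $v$ by $u$ in $\ell$ gives a member of $\mathcal L$, so $[u]=[v]$. The sets $[v]$ therefore partition $V_0$ into $d$ blocks. Two faults of the same $\ell$ lie in different blocks, and repeated replacement produces every transversal. So $\mathcal L$ is a Shor family.

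For a Shor family, $|\partial_j\mathcal L|$ is the sum of all $j$-fold products of distinct block sizes, indexed by the $j$-sets of blocks. By the arithmetic–geometric mean inequality, (3) is tight exactly when all blocks have the same size. ∎

### 3.2 Bounds on the Leading Error Term

**Theorem 2.** *For a stabilizer code of distance $d\ge3$, every $t$-correcting decoder satisfies*

$$U\ge\kappa\,L_d^{(t+1)/d}\quad(d\text{ odd}),\qquad U\ge\kappa\quad(d\text{ even}). \tag{6}$$

*Every MW decoder satisfies*

$$U\le\kappa\,\big[(t+2)L_{2t+1}+L_{2t+2}\big]. \tag{7}$$

*Proof.* Call two errors of weight at most $t+1$ *rivals* if their product is a logical operator. Rivals have the same syndrome and cannot both be corrected.

For odd $d$, each member of $\partial_{t+1}\mathcal L$ has a rival of weight $t$. So $U\ge|\partial_{t+1}\mathcal L|$, and Theorem 1 applies. For even $d$, the halves of one logical operator of weight $d$ form $\kappa$ disjoint pairs of rivals. This proves (6).

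If an MW decoder fails on an error of weight $t+1$, its output is a rival of that error. The syndrome determines the output, so different failures give different unordered pairs of rivals. The pairs with a given product are of three kinds.

1. The product has weight $2t+1$ and the supports are disjoint. There are $\kappa$ such pairs.
2. The product has weight $2t+1$ and the supports share one qubit. On that qubit the errors carry the two nonidentity Paulis different from that of the product. There are $(2t+1)\binom{2t}{t}=(t+1)\kappa$ such pairs.
3. The product has weight $2t+2$ and the supports are disjoint. There are $\kappa$ such pairs.

Summing over logical operators gives (7). ∎

*Remark on other noise models.* For odd $d$ and weights $p_v\ge0$, Theorem 1 implies

$$\sum_{E\in\partial_{t+1}\mathcal L}\ \prod_{v\in E}p_v\ \ge\ \kappa\,\Big(\sum_{\ell\in\mathcal L}\ \prod_{v\in\ell}p_v\Big)^{(t+1)/d}. \tag{8}$$

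For positive integer weights, replace each fault $v$ by $p_v$ identical copies and apply (3). Homogeneity and continuity give the general case. Thus the lowest-order probability of an undetected error bounds from below the lowest-order failure probability of any $t$-correcting decoder. This covers asymmetric channels, and Clifford circuits with independent Pauli faults and odd fault distance.

*Remark on separate decoding.* Let a CSS code of odd distance $d$ have $L_d^Z$ logical operators of $Z$ type and weight $d$. A failing $Z$ pattern still fails when some of its entries are changed to $Y$. Hence separate decoding has

$$U\ge2^{t+1}\kappa\,(L_d^Z)^{(t+1)/d}. \tag{9}$$

### 3.3 Tightness of the Bounds

**Lemma 2.** *Suppose that the logical operators of weight at most $d+1$ are exactly the members of $m$ Shor families of $Z$ errors, on disjoint sets of qubits, each with $d$ blocks.*

*(a) If $d$ is odd and all blocks have size $b$, every MW decoder has $U=(t+2)\,\kappa\,m\,b^{t+1}$.*

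*(b) If $d$ is even and each family has block sizes $(1,\dots,1,b)$, the ML decoder at small $\rho$ has $U=\kappa\,m$.*

*Proof.* Call two nonempty sets of errors of weight $t+1$ *opposed* if the rivals of each member of either set are exactly the members of the other. Opposed sets share a syndrome. Any error of weight at most $t+1$ with that syndrome has a rival in one of the sets, and so belongs to the other. Members of the same set are not rivals, so they are equivalent. An MW decoder therefore corrects one set and fails on the other.

(a) Pairs of kind 1 account for $\kappa mb^{t+1}$ failures. For kind 2, choose a qubit $i$ in one family and an ordered split of its other $2t$ blocks into halves. Multiply $X_i$ by each transversal of the first half, and $Y_i$ by each transversal of the second. This gives opposed sets of size $b^t$. There are $m\,db\binom{2t}t=(t+1)\kappa mb$ choices, and they give disjoint sets of errors. There are no pairs of kind 3.

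(b) Only kind 3 occurs. Each of the $\kappa m$ unordered splits of a family's blocks into halves gives opposed sets of sizes $1$ and $b$. For each split the ML decoder fails on exactly one error. ∎

*Phase flip channel.* Take the Shor code with an odd number $d$ of blocks of size $b$. Its $Z$-type logical operators all have odd weight, so only rivals of kind 1 occur among $Z$ errors. Hence $\rho_L=\kappa(b\rho)^{t+1}+O(\rho^{t+2})$, which attains the bound (8).

*Planar codes.* Let $d$ be odd and $b\ge2$. Start from an unrotated surface code with $d+2$ rows, each having $d$ horizontal edges between the two rough boundaries. In the top row, replace every edge by $b$ parallel edges. In the other rows, subdivide every horizontal edge once. Place qubits on edges, $X$ generators on vertices off the rough boundaries, and $Z$ generators on faces. All generators have weight at most $2b+2$.

Consider a logical operator of weight at most $d+1$. There are more than $d+1$ edge-disjoint paths between the rough boundaries, so its $X$ part is a stabilizer. Its $Z$ part must then contain such a path. A path not confined to the top row has length at least $d+2$, so this path lies in the top row. The $Z$ part has no further edge, since a single extra edge would be detected.

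The $X$ part is the edge boundary of a set of vertices off the rough boundaries. Any row meeting that set would contribute at least two edges outside the path, so the set is empty.

Thus $L_{d+1}=0$, and $\mathcal L$ is a Shor family with blocks of size $b$. It follows that $L_d=b^d$ and $\gamma=b^{-t}$. Separate decoding has $U=2^{t+1}\kappa b^{t+1}$, which attains (9). The CSS bound in (2) is too large by exactly $b^t$, an exponential loss already for $b=2$. Also, $\kappa<4^t$, so for $b\ge4$ the factor $\gamma$ lies below the range $[1/\kappa,1]$ stated in [1].

*The constant in (6).* Let $d$ be odd, and let $K$ be the $[[(d+2)^2,1,d+2]]$ Shor code. Add $d$ qubits, with stabilizers $X_iX_{i+1}$ and $Z_1\cdots Z_d\otimes\bar Z_K$. The logical operators of weight at most $d+1$ are the $2^{d-1}$ words in $\{Z,Y\}^d$ with an even number of $Y$'s.

Every pair of kind 2 contains a member of $\partial_{t+1}\mathcal L$, so its syndrome receives a correction of weight $t$. All MW failures therefore arise from pairs of kind 1, and $U=2^{t+1}\kappa$. This exceeds (6) by a factor $2^{(t+1)/d}<1.6$. So for no odd $d$ can the constant in (6) be multiplied by $1.6$.

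## 4 Codes with Identical Weight Enumerators

**Theorem 3.** *Let $d\ge3$ and $b=2^J$ with $J\ge1$. There are two $[[n,k,d]]$ stabilizer codes $Q_1,Q_2$ with $W(Q_1)=W(Q_2)$ and $L_{d+1}=0$ that have the following values, under ML decoding of the depolarizing channel at small $\rho$.*

| | $L_d$ | $U(Q_1)$ | $U(Q_2)$ | ratio |
|---|---|---|---|---|
| $d$ odd | $b^d$ | $(t+2)\kappa L_d$ | $(t+2)\kappa L_d^{(t+1)/d}$ | $L_d^{t/d}$ |
| $d$ even | $b$ | $\kappa L_d$ | $\kappa$ | $L_d$ |

*For odd $d$, moreover, $\gamma(Q_1)=1$ and $\gamma(Q_2)=L_d^{-t/d}$.*

The code $Q_1$ attains (7). Any upper bound on $U$ that holds for all stabilizer codes and depends only on their enumerators is therefore loose on $Q_2$ by at least the listed ratio. By Theorem 2, no pair has a larger ratio for even $d$. For odd $d$ and $L_{d+1}=0$, no pair exceeds it by more than a factor $t+2$.

The construction starts from many disjoint logical operators and merges them two families at a time. Each merge preserves the enumerator after auxiliary codes of larger distance are adjoined.

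### 4.1 Marked Codes

In this section and the Appendix, codes may have $k=0$ but have no stabilizer of weight one. Every coset that we add to a stabilizer has minimum weight at least two, so this property is preserved.

Call a code *inert* if it has no logical operator of weight at most $d+1$. Write $Q\oplus Q'$ for two codes on disjoint qubits, so that $W(Q\oplus Q')=W(Q)W(Q')$. Write $Q\sim Q'$ if $W(Q\oplus N)=W(Q'\oplus N')$ for some inert $N,N'$. Sums of inert codes are inert, so $\sim$ is an equivalence relation compatible with $\oplus$.

**Definition 4 (Marked code).** A marked code $G$ is a code with a chosen logical operator $\bar X_G$ such that every logical operator commuting with $\bar X_G$ has weight at least $d+2$. A *flip* is an element of the normalizer that anticommutes with $\bar X_G$. The least weight of a flip is $\delta(G)$. We call $G$ *heavy* if $\delta(G)\ge d+1$.

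To a marked code we attach the rational functions

$$x_G=\frac{W(\bar X_G\mathcal S_G)}{W(\mathcal S_G)},\qquad r_G=\frac{1-x_G}{1+x_G}.$$

Adding $\bar X_G$ to the stabilizer gives an inert code $G^+$ with $W(G^+)=(1+x_G)W(G)$. Hence

$$1+r_G=\frac{2\,W(G)}{W(G^+)}. \tag{10}$$

We combine marked codes in two ways, always on disjoint copies.

The *series* code $G\circ H$ has the extra stabilizer $\bar X_G\otimes\bar X_H$ and the mark $\bar X_G$. An element of its normalizer is a pair of flips or a pair of non-flips. A logical pair of non-flips has weight at least $d+2$, so $G\circ H$ is a marked code, and

$$\delta(G\circ H)=\delta(G)+\delta(H),\qquad x_{G\circ H}=\frac{x_G+x_H}{1+x_Gx_H},\qquad r_{G\circ H}=r_Gr_H. \tag{11}$$

For heavy $H$, the *parallel* code $G\,\|\,H$ is $G\oplus H$ with the mark $\bar X_G\otimes\bar X_H$. An element of its normalizer that commutes with the mark is a pair of non-flips or a pair of flips. A pair of flips has weight at least $1+(d+1)$, so this is again a marked code, and

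$$\delta(G\,\|\,H)=\min\{\delta(G),\delta(H)\},\qquad x_{G\|H}=x_Gx_H,\qquad r_{G\|H}=\frac{r_G+r_H}{1+r_Gr_H}. \tag{12}$$

Its flips of weight at most two are those of $G$, because the normalizer of $H$ has no element of weight one.

We also need to square $x_G$ when $\delta(G)=1$. Two parallel copies would not work, since they have a logical operator of weight two that commutes with the mark. The next lemma, proved in the Appendix, supplies a substitute.

**Lemma 3.** *For every $J\ge1$ there are marked codes $B_0,\dots,B_J$ such that $x_{B_{j+1}}=x_{B_j}^2$ for $j<J$, and the flips of $B_j$ of weight at most two are exactly $2^j$ single-qubit $Z$ operators.*

### 4.2 Merging Logical Operators

A *cell of order $j$* is $B_j$, or $B_j\,\|\,H$ with $H$ heavy. A *chain* is the series combination of $d$ cells. The order of combination does not matter.

Every logical operator of a chain with weight at most $d+1$ is a flip. It is a product of one flip from each cell, and each factor has weight at most two. These operators therefore form a Shor family, in which a cell of order $j$ supplies a block of size $2^j$.

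**Lemma 4.** *Let a chain $C$ contain a cell $B$ of order $j<J$. Then $C\oplus C\sim C'$ for a chain $C'$ obtained by replacing $B$ with a cell of order $j+1$.*

*Proof.* Write $C=R\circ B$, where $R$ combines the other cells and $\delta(R)=d-1$. If $B=B_j\,\|\,H$, put $B'=B_{j+1}\,\|\,H\,\|\,H$. If $B=B_j$, put $B'=B_{j+1}$. In both cases $x_{B'}=x_B^2$. Define

$$M=R\circ B\circ B,\qquad C'=R\circ(B'\,\|\,M),\qquad F=B'\circ M.$$

Since $\delta(M)=d+1$, the code $M$ is heavy, and $C'$ is a chain of the required form. Since $\delta(F)=d+2$, the code $F$ is inert.

Put $a=r_R$ and $s=r_B$. Then $r_M=as^2$, and $s':=r_{B'}=2s/(1+s^2)$. By (11) and (12),

$$(1+r_F)(1+r_{C'})=1+s'as^2+a(s'+as^2)=(1+as)^2=(1+r_C)^2. \tag{13}$$

Substituting (10) and clearing denominators gives

$$W(C)^2\,W(C'^{+})\,W(F^+)=W(C')\,W(F)\,W(C^+)^2. \tag{14}$$

All codes in (14) other than $C$ and $C'$ are inert. ∎

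Identity (13) was suggested by the textbook pair of inequivalent binary $[6,3]$ codes with enumerator $(1+z^2)^3$ [12].

*Proof of Theorem 3.* Let $C_0$ be the chain of $d$ copies of $B_0$. Each use of Lemma 4 halves the number of copies of the current chain and doubles one block.

For odd $d$, apply the lemma $J$ times to each cell. Then the sum of $b^d$ copies of $C_0$ is equivalent under $\sim$ to one chain with block sizes $(b,\dots,b)$. For even $d$, apply it $J$ times to a single cell. Then the sum of $b$ copies of $C_0$ is equivalent to one chain with block sizes $(1,\dots,1,b)$.

Adjoin the inert codes that make the enumerators equal, and call the two results $Q_1$ and $Q_2$. No summand has a normalizer element of weight one. Hence the logical operators of weight at most $d+1$ are exactly those of the individual chains. Lemma 2 gives the values of $U$, and Definition 2 gives those of $\gamma$. ∎

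## 5 Numerical Results

The values below are evaluations of the preceding formulas.

*1) The $[[9,1,3]]$ Shor code.* This code has 27 logical operators of type $ZZZ$ and three of type $XXX$. By Theorem 1, 27 is the largest possible number of $Z$-type operators for this length and distance, and their factor $\gamma=1/3$ is the smallest possible.

The same theorem gives at least 27 failing $ZZ$ patterns and $\lceil3\cdot3^{2/3}\rceil=7$ failing $XX$ patterns. Under separate decoding, each $ZZ$ pattern yields four failing Pauli errors, and each $XX$ pattern yields three more that contain an $X$. So $U\ge129$, and the coefficient of $\rho^2$ is at least $14.3$. The exact value is $16$, while the enumerator bound of [1] gives only the trivial upper bound $36$.

*2) Pairs with equal enumerators.* For $b=4$, Theorem 3 gives the following coefficients of $\rho^{t+1}$.

| $d$ | $L_d$ | $Q_1$, equal to bound (7) | $Q_2$ | bound (6) |
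|---|---|---|---|---|
| 3 | 64 | 64 | 16 | 5.3 |
| 5 | 1024 | 1517.0 | 94.8 | 23.7 |
| 7 | 16384 | 35397.5 | 553.1 | 110.6 |

## 6 Conclusions

For odd distance, sharing among minimum-weight logical operators reduces their count of uncorrectable patterns by at most $L_d^{t/d}$, and only the balanced Shor arrangement reaches this limit. Two codes with the same complete enumerator can have no sharing and maximal sharing, respectively. Recovering the leading error term of a general stabilizer code therefore needs information beyond its enumerators, such as the logical operator analysis of [1].

For odd $d$ and large $L_d$, a factor $t+2$ remains between (6) and our examples on the depolarizing channel. We also do not know whether Theorem 3 holds with one logical qubit, with CSS codes, or with generators of bounded weight. The results concern the limit $\rho\to0$ and make no claim about thresholds.

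## Appendix

Here we prove Lemma 3. Let $\Gamma$ be the multiplicative group generated by the functions $x_H$ with $H$ heavy. Heavy codes are closed under parallel combination, so every element of $\Gamma$ has the form $x_H/x_{H'}$ with $H,H'$ heavy.

Call a code with one logical qubit *admissible* if its logical classes $X$ and $Y$ have minimum weight at least $d+2$. Let $e$ be the minimum weight of its class $Z$. Let $x,y,\zeta$ be the complete enumerators of the three classes, each divided by $W(\mathcal S)$. Either $\bar X$ or $\bar Y$ can serve as a mark.

Take two copies of an admissible code and add one stabilizer on their logical qubits. The table lists the classes of the resulting code and their enumerators, up to the common factor $W(\mathcal S)^2$.

| added | class $I$ | class $X$ | class $Y$ | class $Z$ |
|---|---|---|---|---|
| $XX$ | $II,XX$: $1+x^2$ | $XI,IX$: $2x$ | $YZ,ZY$: $2y\zeta$ | $ZZ,YY$: $\zeta^2+y^2$ |
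| $XY$ | $II,XY$: $1+xy$ | $XI,IY$: $x+y$ | $YZ,ZX$: $(x+y)\zeta$ | $ZZ,YX$: $\zeta^2+xy$ |
| $ZZ$ | $II,ZZ$: $1+\zeta^2$ | $XY,YX$: $2xy$ | $XX,YY$: $x^2+y^2$ | $ZI,IZ$: $2\zeta$ |

All three codes are admissible, because every entry of their classes $X$ and $Y$ contains a logical $X$ or $Y$.

*Step 1: every admissible code has $y/x\in\Gamma$ and $\zeta\in\Gamma$.* If $e\ge d+1$, both markings are heavy, so $y/x\in\Gamma$. For $e\le d$ we use downward induction on $e$. In the first two rows, the new class $Z$ has minimum weight at least $\min\{2e,2d+4\}>e$. The new ratios of class $Y$ to class $X$ are $\zeta y/x$ and $\zeta$. Both lie in $\Gamma$ by induction, and so does their quotient $y/x$. Finally, for any admissible code, the second row exhibits $\zeta$ as such a ratio, so $\zeta\in\Gamma$.

*Step 2: squaring modulo $\Gamma$.* Let $x',\zeta'$ belong to the code in the third row. By Step 1,

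$$\frac{x'}{x^2}=\frac{2y}{x(1+\zeta^2)}=\frac yx\cdot\frac{\zeta'}{\zeta}\in\Gamma. \tag{15}$$

Let $G_0$ consist of one physical qubit and the $[[(d+2)^2,1,d+2]]$ Shor code $K$, with the extra stabilizer $Z\otimes\bar Z_K$ and logical operator $\bar Z=Z\otimes I$. It is admissible, and $Z\otimes I$ is the only element of its class $Z$ of weight at most two.

Obtain $G_{j+1}$ from $G_j$ by the third row, and mark each $G_j$ by its class $X$. An element of the new class $Z$ is an element of class $Z$ on one copy times a stabilizer on the other. By induction, the flips of $G_j$ of weight at most two are exactly $2^j$ single-qubit $Z$ operators. By (15), there are heavy codes $H_j,H_j'$ with

$$x_{G_0}^{2^j}\,x_{H_j}=x_{G_j}\,x_{H'_j}\qquad(1\le j\le J).$$

*Step 3: exact squaring.* Put $B_0=G_0\,\|\,H_1\,\|\cdots\|\,H_J$. For $1\le j\le J$,

$$x_{B_0}^{2^j}=x_{G_j}\;x_{H'_j}\;x_{H_j}^{2^j-1}\prod_{i\ne j}x_{H_i}^{2^j}.$$

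All exponents are nonnegative. Let $B_j$ be the parallel combination of $G_j$ with the indicated numbers of copies of these heavy codes. Then $x_{B_j}=x_{B_0}^{2^j}$, and $B_j$ has the same flips of weight at most two as $G_j$. ∎

## References

[1] D. Forlivesi, L. Valentini and M. Chiani, "Performance analysis of quantum CSS error-correcting codes via MacWilliams identities," arXiv:2305.01301.

[2] P. Shor and R. Laflamme, "Quantum analog of the MacWilliams identities for classical coding theory," Phys. Rev. Lett. 78, 1600 (1997).

[3] C. Cao, M. J. Gullans, B. Lackey and Z. Wang, "Quantum Lego expansion pack: Enumerators from tensor networks," PRX Quantum 5, 030313 (2024).

[4] M. E. Beverland, M. Carroll, A. W. Cross and T. J. Yoder, "Fail fast: techniques to probe rare events in quantum error correction," arXiv:2511.15177.

[5] B. Cheng, N. Guo and F. Pan, "Certifying quantum code and circuit distances at scale," arXiv:2611.08247.

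[6] T. Helleseth, T. Kløve and V. I. Levenshtein, "Error-correction capability of binary linear codes," IEEE Trans. Inf. Theory 51, 1408 (2005).

[7] K. Yasunaga and T. Fujiwara, "On correctable errors of binary linear codes," IEEE Trans. Inf. Theory 56, 2537 (2010).

[8] A. A. Mahmoud, "Minimal counterexamples of the MacWilliams extension theorem for stabilizer codes," arXiv:2607.26214.

[9] T.-W. Chao and H.-H. H. Yu, "When entropy meets Turán: new proofs and a hypergraph Turán theorem," arXiv:2412.08075.

[10] X. Liu and D. Mubayi, "The feasible region of hypergraphs," J. Combin. Theory Ser. B 148, 23 (2021).

[11] P. W. Shor, "Scheme for reducing decoherence in quantum computer memory," Phys. Rev. A 52, R2493 (1995).

[12] W. C. Huffman and V. Pless, *Fundamentals of Error-Correcting Codes*, Cambridge University Press (2003).
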